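# On the size of extended formulations for the cut-like inequalities of the Precedence Constrained Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask which exponential classes of cut-like inequalities for the Precedence Constrained Asymmetric Traveling Salesman (PCATS) problem are implied by a small extended formulation. The formulation may depend on the precedence constraints, but not on the costs.

For pickup and delivery constraints on $n$ nodes, we prove that every linear formulation implying the predecessor inequalities of Balas, Fischetti and Pulleyblank has size at least $2^{n^c}$, for a constant $c>0$ and large $n$. This holds even if their right-hand side is lowered from $1$ to $2^{-n^c}$. In the same case, no semidefinite formulation of polynomial size implies them, and their separation problem is NP-complete.

For the path-cut inequalities of Gouveia and Pesneau, we give a linear formulation of size $n^{O(\log n)}$ and prove that size $n^{\Omega(\log n)}$ is necessary when no precedences are prescribed. Their multicut inequalities, on three or four sets, are implied by a compact formulation and are separable in polynomial time over the subtour relaxation.

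**Keywords** Asymmetric Traveling Salesman Problem, Precedence Constraints, Extended Formulation, Separation, Nonnegative Rank.

## 1 Introduction

Let $G=(V,A)$ be the complete directed graph on $V=\{1,\dots,n\}$, with costs on its arcs. Let $B$ be a strict partial order on $V\setminus\{1\}$, and write $i\prec j$ for $(i,j)\in B$. A *tour* is a Hamiltonian circuit, read from node 1. It is *feasible* if it visits $i$ before $j$ whenever $i\prec j$. The PCATS problem, also known as the Sequential Ordering problem, asks for a cheapest feasible tour. In the *pickup and delivery* case, $V\setminus\{1\}$ is partitioned into *requests*. Each request consists of a pickup that must precede a delivery, and there are no other precedences.

Two approaches give linear programming bounds for this problem. The first uses the arc variables alone. Its basic cutting planes are the predecessor and successor inequalities of Balas, Fischetti and Pulleyblank [3], who gave polynomial separation routines for subclasses. Branch-and-cut codes rely on such subclasses or on heuristics (see [1] and [16]).

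The second approach adds variables. Gouveia and Pires [15] and Sarin et al. [24] use precedence variables. Letchford and Salazar-González [20] and Gouveia et al. [14] develop flow models. Gouveia and Pesneau [13] introduced exponential classes linking the arc and precedence variables. They suspected that two of them, the multicut inequalities and the path-cut inequalities of unbounded length, have no polynomial separation routine, and they used only special cases.

For the problem without precedences, one compact flow model implies all the subtour elimination constraints [26]. We determine how far this carries over to the three classes above. Table 1 shows that they behave in three different ways.

| Class | Size that suffices | Size that is necessary |
|---|---|---|
| Multicut, three or four sets | $n^{O(1)}$ | |
| Path-cut | $n^{O(\log n)}$ | $n^{\Omega(\log n)}$ for $B=\emptyset$ |
| Predecessor or successor | $O(n^{\kappa+3})$ | $2^{\kappa^{1/500}}-n^3$ for large $\kappa$ |

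Table 1: Linear formulations implying each class. Here $\kappa$ is the largest number of mutually unrelated precedence pairs in $B$.

The lower bounds apply to every choice of additional variables, provided that the formulation does not depend on the costs. They are asymptotic, and we have not optimized the constants.

The exponential bounds of Fiorini et al. [7] and Rothvoss [23] concern the whole traveling salesman polytope, and they do not decide whether these classes have small formulations. The NP-completeness of comb separation [5] also concerns a different class. We know of no earlier size lower bound for the predecessor or path-cut inequalities, and of no earlier hardness result for separating the former. Our methods draw on communication and proof complexity, and we give the sources where they are used.

Section 2 defines the inequalities and states the results. Section 3 treats the multicut and path-cut inequalities, and Section 4 the predecessor inequalities. One lemma is proved in the appendix.

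Some notation is needed throughout. For disjoint node sets $W_1,W_2$, let $\delta(W_1,W_2)$ be the set of arcs from $W_1$ to $W_2$. For an arc set $E$, let $x(E)=\sum_{e\in E}x_e$. We write $[M]=\{1,\dots,M\}$ and $(t)_k=t(t-1)\cdots(t-k+1)$. The nonnegative rank $\mathrm{rk}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it.

## 2 Formulations

The variable $x_{ij}$ indicates that the tour uses the arc $(i,j)$. For $i,j\ne1$, the variable $v_i^j$ indicates that $i$ comes before $j$.

By a *formulation* we mean a system of linear equations and inequalities in $x$, possibly $v$, and any further continuous variables, such that every feasible tour extends to a solution. Its *size* is its number of inequalities. It *implies* an inequality if all its solutions satisfy that inequality. A *semidefinite formulation* of size $s$ has an $s\times s$ linear matrix inequality in place of the linear inequalities.

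Let $i_0=1,i_1,\dots,i_q$ be distinct nodes. For $q\in\{2,3\}$ and a partition $V_0,\dots,V_q$ of $V$ with $i_a\in V_a$, the *multicut inequality* [13, (37) and (38)] is

$$\sum_{a<b}x(\delta(V_a,V_b))\ \ge\ 1+\sum_{a=1}^{q-1}v_{i_a}^{i_{a+1}}. \tag{1}$$

Now let $2\le q\le n-2$ and $0\le r\le q$, and put $i_{q+1}=1$. We call $i_0,\dots,i_q$ the *chain*. Let $S$ be a node set that meets the chain exactly in $i_r$. Let $S^C$ consist of $i_{r+1}$ and all nodes outside both $S$ and the chain. The *path-cut inequality* [13, (35)] is

$$\sum_{a=1}^{q-1}\bigl(1-v_{i_a}^{i_{a+1}}\bigr)+x(\delta(S,S^C))\ \ge\ 1. \tag{2}$$

It says that a tour which respects the chain goes from $i_r$ to $i_{r+1}$ without meeting another chain node.

An *ideal* is a nonempty set $I\subseteq V\setminus\{1\}$ that contains all predecessors of its members. Let $\max I$ be its set of maximal elements. The *predecessor inequality* of $I$ is

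$$x(\delta(\max I,\,V\setminus I))\ \ge\ 1. \tag{3}$$

If $\pi(S)$ denotes the set of predecessors of nodes of $S$, then $I=S\cup\pi(S)$ gives the form used in [3]. We call the arcs in (3) the *exits* of $I$. The inequality is valid because the last node of $I$ on a feasible tour is maximal. Reversing all arcs and precedences gives the successor inequalities, so every result on (3) applies to them as well.

Let $\kappa=\kappa(B)$ be the largest $k$ for which there are nodes $p_1,d_1,\dots,p_k,d_k$ with $p_a\prec d_b$ exactly when $a=b$. By transitivity, these nodes are distinct and have no other relations among them. In the pickup and delivery case, $\kappa=(n-1)/2$.

**Theorem 1** *The inequalities (1) are implied by a formulation of polynomial size. They can be separated in polynomial time at points with entries in $[0,1]$ that satisfy the assignment equations and the subtour elimination constraints.*

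**Theorem 2** *For every $B$, a formulation implying all inequalities (2) can be constructed in time $n^{O(\log n)}$. For $B=\emptyset$, every formulation implying them has size $n^{\Omega(\log n)}$.*

**Theorem 3** *For every $B$, the inequalities (3) are implied by a formulation of size $O(n^{\kappa+3})$. If $\kappa$ exceeds an absolute constant, then every formulation implying*

$$x(\delta(\max I,V\setminus I))\ \ge\ 2^{-\kappa^{1/500}}\qquad\text{for all ideals } I$$

*has size at least $2^{\kappa^{1/500}}-n^3$.*

Thus a family of partial orders has formulations of quasi-polynomial size implying (3) if and only if $\kappa\le(\log n)^{O(1)}$ on that family.

Theorem 3 can also be read in terms of bounds. Give cost 1 to the exits of an ideal $I$ and cost 0 to all other arcs. A tour that visits $I$ first has cost 1, and the single inequality (3) proves it optimal. Yet every formulation below the stated size gives a bound smaller than $2^{-\kappa^{1/500}}$ for one of these cost vectors.

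**Theorem 4** *Consider the pickup and delivery case.*

*(a) It is NP-complete to decide whether a given $x$ violates an inequality (3), even when $x$ is given as a convex combination of Hamiltonian circuits.*

*(b) Every semidefinite formulation implying all inequalities (3) has size $n^{\omega(1)}$.*

The linear lower bounds rest on two lemmas. The first is due to Yannakakis [27]; see [4] for this version. The *slack matrix* of a family of valid inequalities records the slack of each feasible tour in each inequality.

**Lemma 1** *If a formulation of size $s$ implies a family of inequalities, then their slack matrix has nonnegative rank at most $s+1$.*

Indeed, by Farkas' lemma, each slack is a nonnegative combination of the constant 1 and the $s$ slacks of the formulation.

For the second lemma, let $f:\{0,1\}^m\to\mathbb R_+$. Given *pointers* $\alpha\in[M]^m$ and *tables* $y=(y_1,\dots,y_m)$ with $y_i:[M]\to\{0,1\}$, put $y(\alpha)=(y_1(\alpha_1),\dots,y_m(\alpha_m))$. Let $f^M$ be the matrix whose entry $(\alpha,y)$ is $f(y(\alpha))$. A *term of width $k$* is the indicator function of a set obtained by fixing at most $k$ Boolean variables. It *accepts* the points of that set.

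**Lemma 2** *Let $d\ge1$ and $Q\ge\max\{4,m,d\}$ be integers, and let $M=Q^{20}$. There is a nonnegative combination $g$ of terms of width $2d$ such that*

$$\|f-g\|_\infty\le 2\,\mathrm{rk}_+(f^M)\,\|f\|_\infty\,Q^{-d}.$$

This is a variant of the junta theorems of Göös et al. [10] and Kothari et al. [18]. We need a purely additive error that decreases exponentially in $d$, so we prove it in the appendix.

## 3 Multicut and path-cut inequalities

We will use the disjunctive construction of Balas [2]. Given bounded descriptions of several polytopes, it describes the convex hull of their union with the same total number of inequalities, plus one for each polytope.

### 3.1 Multicut inequalities

We prove Theorem 1. Fix $i_1,\dots,i_q$ and an order in which these nodes are visited after $i_0$. Consider the points with entries in $[0,1]$ such that:

- $v$ agrees with this order on $i_1,\dots,i_q$;
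- $x$ dominates the sum of $q$ unit flows, one from each node of the order to the next, starting at $i_0$.

A unit flow from $i_a$ to $i_b$ with $a<b$ contributes at least 1 to the left-hand side of (1). For $q=3$, the number of such flows is three for the order $0123$, one for $0321$, and two for each other order. For $q=2$, it is two for $012$ and one for $021$. In each case it equals the right-hand side of (1).

Take the convex hull over the orders, and intersect over all choices of $i_1,\dots,i_q$. The result is a formulation of polynomial size that implies (1).

For the separation, give the edge $\{a,b\}$ the weight $x_{ab}+x_{ba}$. The cut of a set $W$ then has weight $2x(\delta(W,V\setminus W))$, and the minimum cut has weight 2. If (1) is violated, each set $V_0\cup\dots\cup V_a$ with $a<q$ has a cut of weight less than 6. All cuts within a fixed factor of the minimum can be listed in polynomial time [21]. It remains to try all nested pairs and triples of the listed sets. ∎

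### 3.2 A formulation for the path-cut inequalities

We describe the path from $i_r$ to $i_{r+1}$ by choosing its midpoint recursively. The passage from such a recursion to convex hulls and intersections follows Hrubeš [17] and Fiorini et al. [6].

Let $U$ be the polytope given by $0\le x,v\le1$ and, for distinct $a,b,c\neq1$, by

$$v_a^b+v_b^a=1,\qquad v_a^b+v_b^c+v_c^a\le2.$$

On $U$ we have $v_c^a\le v_b^a+v_c^b$. Hence the sum in (2) is at least $v_{i_b}^{i_a}$ whenever $1\le a<b\le q$.

Fix distinct nodes $i,j$. For $c\notin\{1,i,j\}$, let $U_c$ be the face of $U$ on which $v_i^c=v_c^j=1$. An equation involving node 1 is omitted. For $a\ne b$, define

$$R_0(a,b)=U\cap\{x_{ab}=1\},$$

$$R_{\ell+1}(a,b)=\operatorname{conv}\Bigl(R_0(a,b)\ \cup\bigcup_{c\notin\{1,i,j,a,b\}}\bigl(U_c\cap R_\ell(a,c)\cap R_\ell(c,b)\bigr)\Bigr).$$

Let $R^{ij}$ be the convex hull of $R_{\lceil\log_2n\rceil}(i,j)$ and $U\cap\{v_j^i=1\}$. The second set is omitted if $1\in\{i,j\}$.

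Every tour lies in $R^{ij}$. Indeed, suppose it is not in the second set. Then node 1 is not interior to its path from $i$ to $j$. By induction, the tour lies in $R_\ell(a,b)$ whenever this path has a subpath from $a$ to $b$ with at most $2^\ell$ arcs.

Now take an inequality (2) with $i_r=i$ and $i_{r+1}=j$. We claim that it holds on $R_\ell(a,b)$ for all $a\in S$ and $b\in S^C$. This is clear for $\ell=0$. For the induction step, consider the set indexed by $c$.

- If $c\in S$, the inequality holds on $R_\ell(c,b)$.
- If $c\in S^C$, it holds on $R_\ell(a,c)$.
- Otherwise $c$ is a chain node listed before $i_r$ or after $i_{r+1}$. Then the sum in (2) is at least 1 on $U_c$.

This proves the claim. The sum in (2) is also at least 1 when $v_j^i=1$. Thus $\bigcap_{i\ne j}R^{ij}$ satisfies all inequalities (2). Each level of the recursion multiplies the size by $O(n)$, which proves the first part of Theorem 2.

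### 3.3 A matching lower bound

As in [23] and [9], we exploit the fact that a slack grows only linearly in the number of crossings. A small formulation will force it to grow faster.

#### 3.3.1 A Submatrix of the Slack Matrix

Let $d\ge1$, $L=500d$ and $h=12\cdot8^L$. Call the elements of $[h]$ *layers*. For each pair $e=\{k,k'\}$ of layers with $k<k'$, create two *slots* $(e,k)$ and $(e,k')$. Give $e$ a Boolean *flag* and each slot a Boolean *color*. There are $m=3\binom h2$ variables. Order the slots by layer, breaking ties arbitrarily.

An assignment $z$ defines a word that begins with 1, has one symbol per slot, and ends with 0. The symbol of a slot is $*$ if its pair is flagged, and its color otherwise. Put

$$f(z)=(\text{number of flagged pairs})+(\text{number of occurrences of }10\text{ in the word})-1.$$

Let $Q=h^7$ and $M=Q^{20}$. We show that $f^M$ occurs in the slack matrix of (2), with repeated rows and columns allowed.

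Besides node 1 and a node $j$, create a *block* for each pair $e=\{k,k'\}$ and each $\xi\in[M]^3$. It has four nodes, in this order: a node for slot $(e,k)$, a middle node, a node for slot $(e,k')$, and an end node. List $j$ first, then the blocks one after another, and then any number of padding nodes.

Given $y$, read the three tables of $e$ at the positions $\xi$. This gives each block a flag and two colors. Let $i_1,\dots,i_q$ be the sublist consisting of:

- $j$, the end nodes and the padding nodes;
- the two slot nodes of each flagged block;
- the middle node of each unflagged block.

Take $r=0$, and let $S$ consist of node 1 and the slot nodes of color 1 in unflagged blocks. This defines an inequality (2).

The pointers $\alpha$ select one block for each pair. Let the tour of $\alpha$ visit the slot nodes of the selected blocks in slot order, and then all other nodes in list order.

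After $j$, each slot node in $S$ is followed by a chain node outside $S^C$. So the tour arcs from $S$ to $S^C$ correspond exactly to the occurrences of $10$ in the word of $y(\alpha)$. Two consecutive chain nodes are visited in the wrong order exactly when the second is the first slot node of a selected flagged block. The slack is therefore $f(y(\alpha))$. In particular, $f\ge0$.

The construction is available for every $n\ge h^{423}$. We will show that $\mathrm{rk}_+(f^M)>h^{2d-2}/80$. The largest admissible $d$ is $\Theta(\log n)$, so Lemma 1 then gives the bound $n^{\Omega(\log n)}$.

#### 3.3.2 Reduction to Patterns

Suppose that $\mathrm{rk}_+(f^M)\le h^{2d-2}/80$. Since $\|f\|_\infty\le2h^2$, Lemma 2 approximates $f$ within $\varepsilon=h^{-5d}/20$.

A term that accepts a zero of $f$ has weight at most $\varepsilon$. There are at most $(2m+1)^{2d}\le h^{5d}$ distinct terms. Deleting those that accept a zero of $f$ therefore leaves an approximation within $1/10$.

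A *pattern* is a vector $c\in\{0,1\}^h$ with $c_1=1$ and $c_h=0$. It has a *drop* at $k$ if $(c_{k-1},c_k)=(1,0)$. To a pattern we associate the assignment with no flags in which all slots of layer $k$ have color $c_k$. There, $f$ equals the number of drops minus one.

Say that a color variable touches its layer, and a flag touches both layers of its pair. Restrict each remaining term to patterns, and split it into terms that fix $c_k$ and, if $k>1$, also $c_{k-1}$, for every layer $k$ that it touches. We obtain weighted terms of width $8d$ with three properties.

**(i)** The total weight accepting a pattern with $t$ drops is within $1/10$ of $t-1$.

**(ii)** No term accepts a pattern with one drop.

**(iii)** A term that accepts a pattern with two drops fixes both bits of one of these drops.

Only (iii) needs an argument. Suppose it fails for drops at $k$ and $k'$. Then the original term touches neither layer. Flag the pair $e=\{k,k'\}$, and in each of these two layers give color 1 to the slots that precede the slot of $e$. The new word contains no $10$, so $f=0$. The original term still accepts, and so it would have been deleted.

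#### 3.3.3 Patterns with Four Drops

Let $\langle b_1,b_2,\dots\rangle$ be the pattern that changes value at the positions $b_1<b_2<\cdots$. The pattern $T(a,\rho)=\langle a-\rho,a,a+\rho\rangle$ has two drops.

Choose a pair $1\le i<j\le L$ uniformly at random, and put $\lambda=8^i$. Then choose integers $\mu\in[8^j,2\cdot8^j)$ and $a\in[6\cdot8^L,8\cdot8^L)$ uniformly and independently. The pattern

$$Z=\langle a-\mu-\lambda,\ a-\mu,\ a-\mu+\lambda,\ a,\ a+\mu-\lambda,\ a+\mu,\ a+\mu+\lambda\rangle$$

has four drops. We compare it with

$$T_1=T(a,\mu+\lambda),\quad T_2=T(a,\mu-\lambda),\quad T_3=T(a-\mu,\lambda),\quad T_4=T(a+\mu,\lambda).$$

No term accepts two of these four patterns. For $T_1$ and $T_2$, this follows from (iii), because they have no drop in common. For each of the ordered pairs

$$(T_1,T_3),\quad (T_2,T_3),\quad (T_4,T_3),\quad (T_4,T_1),\quad (T_4,T_2),$$

take the positions below $a$ from the first pattern and the remaining positions from the second. The result has one drop. A term accepting both patterns would accept it, contrary to (ii).

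Call a term *lost for $T_b$* if it accepts $T_b$ but not $Z$. Such a term fixes a position where the two patterns differ. We bound the expected lost weight.

First write $T_1$ or $T_2$ as $T(a,\rho)$. It differs from $Z$ only at positions whose distance from $a-\rho$ or from $a+\rho$ lies in $[8^i,2\cdot8^i]$. For fixed $(a,\rho)$, a position has this property for at most two values of $i$. Summed over $i$, the weight of the terms that accept $T(a,\rho)$ and fix such a position is thus at most $2\cdot8d\cdot1.1=17.6d$.

Given $(i,j)$, each value of $(a,\rho)$ has at most twice the probability it would have if $\rho$ were uniform in $[8^j/2,\,5\cdot8^j/2)$. That distribution does not depend on $i$. So for each of $T_1,T_2$, the expected lost weight is at most

$$\frac{L\cdot2\cdot17.6d}{\binom L2}=\frac{70.4d}{L-1}.$$

Next write $T_3$ or $T_4$ as $T(a',\lambda)$. It differs from $Z$ only at positions whose distance from $a'$ lies in $[8^j,5\cdot8^j]$. A position has this property for at most one $j$. Given $(i,j)$, each value of $a'$ has at most twice its probability under the uniform distribution on a fixed interval of length $4\cdot8^L$. The same computation gives at most $35.2d/(L-1)$ for each of $T_3,T_4$.

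The total expected loss is at most $211.2d/(L-1)<1/2$. Hence some $Z$ is accepted with weight greater than $4\cdot0.9-0.5=3.1$. This contradicts (i) and completes the proof of Theorem 2. ∎

## 4 Predecessor inequalities

### 4.1 A flow formulation

For each antichain $W\subseteq V\setminus\{1\}$ with $1\le|W|\le\max\{1,\kappa\}$, require a unit flow, bounded by $x$, that goes from $W$ to node 1 and avoids $\pi(W)$. A feasible tour supplies such a flow, namely its path from the last node of $W$ to node 1. These requirements have total size $O(n^{\kappa+3})$.

Given an ideal $I$, choose a minimal $W\subseteq\max I$ with $\pi(W)=I\setminus\max I$. Each member of $W$ has a predecessor that precedes no other member, so $|W|\le\kappa$. If $W$ is empty, replace it by any single node of $I$. The flow for $W$ starts in $\max I$ and avoids $I\setminus\max I$. It must therefore send one unit through the exits of $I$. This proves the first part of Theorem 3.

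### 4.2 Separation

We prove Theorem 4(a). Membership in NP is clear. Take a Vertex Cover instance with vertex set $[N]$, edge set $E$ and bound $k$. Create requests $(p_i,d_i)$ for $i\in[N]$, requests $(s_i,t_i)$ for $0\le i\le N$, and a request $(o,o')$. Omitting node 1, define the tours

$$\tau_0=p_1\cdots p_N\ \ s_0t_0\ \ s_1d_1\cdots s_Nd_N\ \ t_1\cdots t_N\ \ o\,o',$$

$$\tau^*=p_1\cdots p_N\ \ s_1d_1\cdots s_Nd_N\ \ t_0t_1\cdots t_N\ \ s_0\ \ o\,o'.$$

For $i\in[N]$, obtain $\tau_i$ from $\tau_0$ by moving $p_i,s_i,d_i,o$, in this order, to the front. For an edge $\{i,j\}$ with $i<j$, obtain $\tau_{ij}$ from $\tau_0$ by moving $p_i,d_j$, in this order, to just after $t_0$. These tours are feasible, while $\tau^*$ violates only $s_0\prec t_0$.

Let $x$ be the average of all the $\tau_i$, all the $\tau_{ij}$, and $k+1$ copies of $\tau^*$.

Suppose that $C$ is a vertex cover with $|C|\le k$. Let $I$ contain all nodes $p_i,s_i,t_i$, and the $d_i$ with $i\in C$. Then $\tau^*$ uses no exit of $I$, and each $\tau_{ij}$ uses one. The tour $\tau_i$ uses two if $i\in C$ and one otherwise. The average is less than 1.

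Conversely, suppose that $x$ violates (3) for an ideal $I$. Then $\tau^*$ uses no exit, so the last node of $I$ on $\tau^*$ is not maximal. That node must be $s_0$. It follows that $o,o'\notin I$ and $t_0\in I$. Deliveries in $I$ are maximal, so $t_1,\dots,t_N\in I$ as well.

Put $C=\{i:d_i\in I\}$. Every $\tau_i$ and $\tau_{ij}$ has an exit at $t_N$. For $i\in C$, the tour $\tau_i$ also uses the exit $(d_i,o)$. For $i,j\notin C$, one of the arcs $(t_0,p_i)$ and $(p_i,d_j)$ of $\tau_{ij}$ is an exit. Since (3) is violated, $|C|$ plus the number of uncovered edges is at most $k$. Hence there is a vertex cover of size at most $k$. ∎

### 4.3 A family of tours and ideals

Suppose that one follows pointers through a layered network. One must eventually reach a dead end or the last level. We encode this fact in (3), in the spirit of the generation problem of Raz and McKenzie [22].

Fix $H\ge1$ and $w\ge2$. A *cell* is a pair $u=(l,a)$, where $0\le l\le H$ is its *level* and $a\in[w]$. Take a Boolean variable $z_{u,b}$ for each cell $u$ and each $b\in[w]$, so that $m=(H+1)w^2$. If $l<H$, the *link* $(u,b)$ goes from $u$ to $u'=(l+1,b)$.

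For each link and each $(\xi,\xi')\in[M]^2$, create a request. Add $2Hw^2(M^2-1)$ *buffer* requests. There are at most $3mM^2$ requests in all.

The tables $y$ define an ideal $I(y)$, which contains both nodes of every buffer. For the request $(u,b,\xi,\xi')$:

- the delivery is in $I(y)$ if $y_{u',1}(\xi')=1$;
- the pickup is in $I(y)$ if $y_{u',1}(\xi')=1$ or $y_{u,b}(\xi)=1$.

The pointers $\alpha$ select, for each link, the request with $\xi=\alpha_{u,b}$ and $\xi'=\alpha_{u',1}$. They define a feasible tour $\tau(\alpha)$ in three parts.

1. Visit the nodes of the unselected link requests, pickups first, and follow each of these nodes by a buffer pickup.
2. Visit all buffer deliveries.
3. Treat the cells in lexicographic order. For a cell $u$, visit the selected deliveries of the links entering $u$, and then the selected pickups of the links $(u,1),\dots,(u,w)$, if these exist.

Up to the last buffer delivery, each arc has its head in $I(y)$ or its tail outside $\max I(y)$. Whether a later arc is an exit depends only on $z=y(\alpha)$. So the number of exits is $\Phi(y(\alpha))$, for a function $\Phi$ that does not depend on $M$ and satisfies $1\le\Phi\le2m$.

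**Lemma 3** *Let $\kappa(B)\ge3mM^2$ and $0\le\theta\le1$. If a formulation of size $s$ implies (3) with right-hand side $\theta$ for all ideals, then $\mathrm{rk}_+((\Phi-\theta)^M)\le s+1+n^3$.*

*Proof.* Identify our requests with mutually unrelated pairs of $B$. Replace $I(y)$ by the ideal $I$ that it generates in $B$. This changes neither its maximal elements nor the request nodes it contains.

Insert every other node into $\tau(\alpha)$ just before the first request node that it must precede, or at the end if there is none. Order the nodes inserted at the same place by a linear extension of $B$. The resulting tour is feasible.

Suppose that a request node $a$ was followed by $b$ and is now followed by $c$. If $b\in I$, then $c\in I$. Inserted nodes are never maximal in $I$. So the old number of exits equals the new number plus the number of such triples with $a\in\max I$, $b\notin I$ and $c\in I$.

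For each triple $(a,b,c)$, this correction is a product of an indicator depending on $\alpha$ and one depending on $y$. The total correction thus has nonnegative rank at most $n^3$, and Lemma 1 gives the result. ∎

We will evaluate $\Phi$ only on special assignments. A *state* gives each cell a value $\varphi(u)\in\{0,\dots,w\}$ and sets $z_{u,b}=1$ exactly when $b\le\varphi(u)$. A cell is *active* if its value is nonzero. An active cell $(l,a)$ with $l<H$ *points to* $(l+1,\varphi(l,a))$.

If the root $(0,1)$ is active, only two kinds of arcs can be exits.

**(E1)** The arc leaving the selected pickup of $(u,\varphi(u))$, where $u$ points to an inactive cell. It is an exit whenever $\varphi(u)<w$ and the whole next level is inactive.

**(E2)** The arc leaving the last delivery of an active cell of level $H$. It is an exit unless an active cell comes next.

Indeed, every other delivery in the ideal is followed by a node of the ideal. The same holds for the pickup of $(u,b)$ when $b<\varphi(u)$. When $b>\varphi(u)$, that pickup is not in $\max I(y)$.

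### 4.4 Linear formulations

Göös et al. [8] proved that low-degree Sherali–Adams refutations of this pointer principle need exponentially large coefficients. The signed measure below is an explicit witness of that phenomenon, in a form suited to Lemma 2. Like their proof, it uses randomly permuted paths. Interpolation at the squares is familiar from [25].

#### 4.4.1 Random Stages

Let $d\ge1$, $N=2d+1$ and $w\ge N$. A *condition* prescribes the values of at most $2d$ cells. On states, each term of width $2d$ is a sum of indicators of conditions.

A *stage* consists of an entry level with one active cell, followed by $N$ inner levels. Given $t\in[w]$, draw independent uniform permutations $\psi_1,\dots,\psi_N$ of $[w]$. *Track* $k$ consists of the cell $\psi_l(k)$ in each inner level $l$. The active inner cells are those on tracks $1,\dots,t$, and each points to the next cell of its track. The entry cell points to $\psi_1(1)$.

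It remains to give values to the active cells of the last inner level. In a *closed* stage, they have value 1. In an *open* stage, they all point to one uniformly random cell, which becomes the next entry cell.

**Lemma 4** *In a closed stage with a given entry cell, the probability of a condition is a polynomial in $t\in[w]$, of degree at most the number of cells in the condition. If the condition prescribes a nonzero value on the last inner level, this polynomial vanishes at $t=0$.*

*Proof.* The distribution is unchanged if the active tracks are track 1 and a random set of $t-1$ others. Given the permutations, the condition is either impossible, or it requires $k$ specified tracks other than track 1 to be active and $k'$ others to be inactive. The latter has probability

$$\frac{(t-1)_k\,(w-t)_{k'}}{(w-1)_{k+k'}}.$$

Averaging over the permutations gives the first assertion.

For the second, some inner level $l<N$ contains no cell of the condition. The values before that level depend only on $\psi_1,\dots,\psi_l$, and those after it only on $\psi_{l+1},\dots,\psi_N$. So the probability is a product of two factors. The first is a polynomial, as just shown.

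For the second factor, we may take the active tracks to be a uniformly random set of size $t$. That factor is then a linear combination of expressions $(t)_k(w-t)_{k'}/(w)_{k+k'}$ with $k\ge1$. Each of them vanishes at 0. ∎

#### 4.4.2 A Signed Measure

Lagrange interpolation gives numbers $c_1,\dots,c_N$ such that $p(0)=\sum_jc_j\,p(j^2)$ for every polynomial $p$ of degree at most $2d$. They satisfy

$$\sum_jc_j=1,\qquad\sum_jc_jj^2=0,\qquad|c_j|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(N!)^2}{(N-j)!\,(N+j)!}\le2. \tag{4}$$

Set

$$w=4N^4,\qquad\eta=\frac1{8N+1},\qquad R=(8N+1)d,\qquad H=R(N+1).$$

Let $\mu$ be the distribution on states obtained from $R$ successive open stages, starting at the root. Each stage independently uses $t=j^2$ with $j$ uniform in $[N]$. The final entry cell, on level $H$, has value 1. We regard level $H$ as stage $R+1$.

For $r\le R$, define $\mu_{r,j}$ as follows. The stages before $r$ are drawn as in $\mu$. Stage $r$ is closed and uses $t=j^2$. All later cells are inactive. Put

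$$\Lambda_r=\sum_jc_j\mu_{r,j},\qquad\Lambda_{R+1}=\mu,\qquad \Lambda=\sum_{r=1}^R\eta(1-\eta)^{r-1}\Lambda_r+(1-\eta)^R\Lambda_{R+1}.$$

By (4), $\Lambda$ has total mass 1 and total absolute mass at most $2N$. By (E1) and (E2), we have $\Phi=j^2$ under $\mu_{r,j}$ and $\Phi=1$ under $\mu$. Writing $\Lambda(\Phi)$ for the integral, we get

$$\Lambda(\Phi)=(1-\eta)^R\le e^{-d}. \tag{5}$$

**Lemma 5** *Every condition $C$ satisfies $\Lambda(C)\ge0$.*

*Proof.* Let $r$ be the last stage in which $C$ prescribes a nonzero value, with $r=1$ if there is none. Then $\Lambda_{r'}(C)=0$ for $r'<r$. This settles the case $r=R+1$, so assume $r\le R$.

Let $\beta$ be the $\mu$-probability that $C$ holds on the first $r$ stages. Let $\beta'$ be the probability that, in addition, the entry cell of stage $r+1$ is not a cell of $C$.

Consider $r'>r$, and fix the outcome of the first $r$ stages. If it is not counted in $\beta'$, then $C$ fails. Otherwise, $C$ asks only that at most $2d$ later cells be inactive. Under $\mu$ and under every $\mu_{r',j}$, each of these cells is active with conditional probability at most $N^2/w$. By (4),

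$$\Lambda_{r'}(C)\ \ge\ \beta'\Bigl(1-2N\cdot\frac{2dN^2}{w}\Bigr)\ \ge\ \frac{\beta'}2.$$

If $C$ prescribes a nonzero value on the last inner level of stage $r$, then Lemma 4, applied conditionally on the earlier stages, gives $\Lambda_r(C)=0$. In this case we are done.

Otherwise, the event defining $\beta$ is independent of the next entry cell. Hence $\beta'\ge(1-2d/w)\beta\ge\beta/2$. Moreover, $\beta=\frac1N\sum_j\mu_{r,j}(C)$, so $|\Lambda_r(C)|\le2N\beta$. Therefore

$$\Lambda(C)\ \ge\ (1-\eta)^{r-1}\beta\Bigl(\frac{1-\eta}4-2N\eta\Bigr)=0.\qquad∎$$

We can now finish the proof of Theorem 3. Take

$$d=\lceil\kappa^{1/500}\rceil,\qquad Q=m,\qquad M=m^{20},\qquad\theta=2^{-d}.$$

Since $m=O(d^{11})$, we have $3mM^2=O(d^{451})\le\kappa$ for large $\kappa$. So Lemma 3 applies to any formulation as in the theorem.

Put $\rho=\mathrm{rk}_+((\Phi-\theta)^M)$, and let $g$ approximate $\Phi-\theta$ as in Lemma 2. Lemma 5 gives $\Lambda(g)\ge0$. Together with (5), this yields

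$$2^{-d}-e^{-d}\ \le\ \Lambda\bigl(g-(\Phi-\theta)\bigr)\ \le\ 2N\cdot2\rho\cdot2m\cdot m^{-d}.$$

For large $d$, this forces $\rho>2^d$. By Lemma 3, the formulation has size at least $2^d-n^3$. ∎

Gouveia and Pesneau also give versions of (3) with precedence variables, suggested by Fischetti [13, (42) and (43)]. These require formulations of size $2^{n^{\Omega(1)}}$ even for $B=\emptyset$. Indeed, after adding the equations $v_p^{p'}=1$ for our requests $(p,p')$, their class (43) implies (3) for all the ideals $I(y)$. The class (42) is symmetric.

### 4.5 Semidefinite formulations

The *psd rank* of a matrix is the least $s$ for which its entries can be written as $\operatorname{tr}(X_aY_b)$ with positive semidefinite $s\times s$ matrices $X_a,Y_b$. It is subadditive and at most the nonnegative rank. We use two known results.

- Lemma 1 holds for semidefinite formulations, with psd rank in place of nonnegative rank [7, 12]. Hence so does Lemma 3.
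- Suppose that $f:\{0,1\}^m\to\mathbb R_+$ is not a sum of squares of polynomials of degree at most $d$ on $\{0,1\}^m$. By Lee, Raghavendra and Steurer [19], the matrix $(f(y|_J))$, indexed by the $m$-subsets $J\subseteq[M]$ and by $y\in\{0,1\}^M$, has psd rank at least $C_f(M/\log M)^{d/4}$ for $M\ge2m$, where $C_f>0$. This matrix is a submatrix of $f^M$.

For fixed $H$ and $w$, we may take $M=\Theta(\sqrt n)$ in the pickup and delivery case. Theorem 4(b) therefore follows from the next lemma.

**Lemma 6** *For every $d\ge1$, there are $H$ and $w$ such that $\Phi-1$ is not a sum of squares of polynomials of degree at most $d$ on $\{0,1\}^m$.*

*Proof.* Use a single stage, so that $N=2d+1$ and $H=N+1$. Suppose that for every large $w$ we have $\Phi-1=\|g\|^2$, where $g$ is a vector of polynomials of degree at most $d$.

Let $Y_0=\{2,4,\dots,2N\}$. For $a\in Y\subseteq Y_0$, consider the following state. The stage is drawn with $t$ tracks, and all its last active cells point to $(H,a)$. On level $H$, the cells indexed by $Y$ have value 1 and the others are inactive. Let $g(a,Y)$ be the value of $g$ at this state. By (E1) and (E2),

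$$\|g(a,Y)\|^2=|Y|-1.$$

For $a,a'\in Y$, use the same permutations in both states, and put

$$\Delta(t)=\mathbb E\,\|g(a,Y)-g(a',Y)\|^2.$$

Expand $g$ into indicators of conditions on at most $d$ cells. Those that prescribe no nonzero value on the last inner level cancel in the difference. The squared norm is thus a linear combination of conditions on the closed stage, each requiring an active cell on that level. By Lemma 4, $\Delta$ is a polynomial of degree at most $2d$ with $\Delta(0)=0$.

Also, $0\le\Delta(t)\le4N$ for $t\in[w]$. Interpolating at the points $i\lfloor w/(2d)\rfloor$, $0\le i\le2d$, gives $\Delta(1)=O_d(1/w)$. So for $t=1$, some choice of the permutations makes all the differences $g(a,Y)-g(a',Y)$ of norm $O_d(w^{-1/2})$.

The number of vectors $g(a,Y)$ and their norms are bounded in terms of $d$. After applying isometries, we can pass to a limit along a subsequence as $w\to\infty$. We obtain vectors $g(Y)$, for $\emptyset\ne Y\subseteq Y_0$, with $\|g(Y)\|^2=|Y|-1$. For each $a$, the restriction of $g$ to the sets containing $a$ has degree at most $d$ in the indicator vector of $Y$.

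Choose $g(\emptyset)$ so that the expansion $g(Y)=\sum_{T\subseteq Y}\gamma_T$ has $\gamma_{Y_0}=0$. The degree property says that $\gamma_T+\gamma_{T\cup\{a\}}=0$ whenever $a\notin T$ and $|T|>d$. By downward induction, $\gamma_T=0$ for all $|T|>d$.

Hence $\|g(Y)\|^2-|Y|+1$ has degree at most $2d<|Y_0|$, and its alternating sum over all $Y\subseteq Y_0$ is zero. But it vanishes at every nonempty $Y$ and is positive at $\emptyset$, a contradiction. ∎

## 5 Conclusion

The three classes studied here require formulations of very different sizes in the worst case: polynomial for the multicut inequalities, $n^{\Theta(\log n)}$ for the path-cut inequalities, and $2^{n^{\Omega(1)}}$ for the predecessor inequalities. In particular, no compact linear model that is independent of the costs can dominate the predecessor relaxation for pickup and delivery problems, even within a polynomial factor.

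Three questions remain open. We have not determined the complexity of the exact separation of (2). Our results do not exclude a polynomial routine that separates a larger class of valid inequalities containing (2) or (3). Finally, the best exponent in Theorem 3 is unknown.

## 6 Appendix (Proof of Lemma 2)

In a nonnegative factorization of $f^M$, each rank-one summand has entries at most $\|f\|_\infty$. By taking level sets of its two factors, we can write it as $\|f\|_\infty$ times a convex combination of indicators of rectangles $X\times Y$, possibly empty.

For $z\in\{0,1\}^m$, draw $(\alpha,y)$ uniformly subject to $y(\alpha)=z$. Then $\alpha$ is uniform, and the entry of $f^M$ is $f(z)$. It is therefore enough to approximate

$$p(z)=\Pr[(\alpha,y)\in X\times Y]$$

within $2Q^{-d}$ by a sum of nonnegative functions of at most $2d$ variables each.

We partition $X$ as in [11]. While the remaining set has density at least $M^{-d/2}$ in $[M]^m$, choose a maximal $J\subseteq[m]$ such that some value $\beta$ of $\alpha_J$ has probability at least $M^{-|J|/2}$ in that set. Remove the part $X'$ on which $\alpha_J=\beta$.

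The density of $X'$ lies between $M^{-(d+|J|)/2}$ and $M^{-|J|}$, so $|J|\le d$. By maximality,

$$\Pr_{\alpha\in X'}[\alpha_K=\beta']\le M^{-|K|/2}\qquad\text{for all }K\subseteq[m]\setminus J\text{ and all }\beta'. \tag{6}$$

The final remainder contributes at most $M^{-d/2}\le Q^{-d}$ to $p$. It remains to approximate, for each part, the function $p'(z)=\Pr[y\in Y\mid\alpha\in X']$ within $Q^{-d}$.

From now on, let $y$ be uniform subject only to $y_i(\beta_i)=z_i$ for $i\in J$. Put $\chi_i=(-1)^{y_i(\alpha_i)+z_i}$ and

$$P_K(y)=\mathbb E_{\alpha\in X'}\prod_{i\in K}\chi_i,\qquad a_K=\mathbb E_y\bigl[1_Y(y)P_K(y)\bigr].$$

Then

$$p'(z)=\mathbb E_{\alpha\in X'}\,\mathbb E_y\Bigl[1_Y(y)\prod_{i\notin J}(1+\chi_i)\Bigr]=\sum_{K\subseteq[m]\setminus J}a_K.$$

The number $a_K$ depends only on $z_{J\cup K}$. In particular, $\gamma=a_\emptyset=\Pr[y\in Y]$ depends only on $z_J$.

Let $\ell=Q^2$. For the values of $z_J$ with $\gamma<4^{-\ell}$, we have $p'(z)\le2^m4^{-\ell}\le Q^{-d}$, and we approximate $p'$ by zero. Assume now that $\gamma\ge4^{-\ell}$.

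The moment $\mathbb E_yP_K^{2\ell}$ is the probability that, among $2\ell$ independent samples from $X'$, every value in every coordinate of $K$ occurs an even number of times. In that event, at least $\ell|K|$ of the $2\ell|K|$ entries repeat an earlier entry of the same coordinate. There are at most $(2\ell)^{2\ell|K|}$ ways to specify which entries repeat which earlier ones. By (6), each specification has probability at most $M^{-\ell|K|/2}$. Thus

$$\|P_K\|_{2\ell}\le\bigl(2\ell M^{-1/4}\bigr)^{|K|}\le Q^{-2|K|}.$$

Hölder's inequality gives

$$|a_K|\le\gamma^{1-1/(2\ell)}Q^{-2|K|}\le2\gamma\,Q^{-2|K|}.$$

There are at most $Q^k$ sets $K$ of size $k$. So the sets with $|K|>d$ contribute at most $2\sum_{k>d}Q^{-k}\le Q^{-d}$ in absolute value. The rest of the sum equals

$$\gamma\Bigl(1-\sum_{1\le|K|\le d}2Q^{-2|K|}\Bigr)+\sum_{1\le|K|\le d}\bigl(a_K+2\gamma\,Q^{-2|K|}\bigr).$$

Since $2\sum_{k\ge1}Q^{-k}<1$, every summand is nonnegative. Each depends on at most $2d$ variables, also after multiplication by the indicator of $\gamma\ge4^{-\ell}$. This proves the lemma. ∎

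## References

[1] N. Ascheuer, M. Jünger, and G. Reinelt. A branch-and-cut algorithm for the asymmetric traveling salesman problem with precedence constraints. *Computational Optimization and Applications*, 17:61–84, 2000.

[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[3] E. Balas, M. Fischetti, and W. R. Pulleyblank. The precedence-constrained asymmetric traveling salesman polytope. *Mathematical Programming*, 68:241–265, 1995.

[4] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40:756–772, 2015.

[5] Y. Finet and V. Drouin-Touchette. Separating comb inequalities is NP-hard. arXiv:2610.09065, 2026.

[6] S. Fiorini, T. Huynh, and S. Weltge. Strengthening convex relaxations of 0/1-sets using Boolean formulas. *Mathematical Programming*, 190:467–482, 2021.

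[7] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[8] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao. Separations in proof complexity and TFNP. *Journal of the ACM*, 71(4), 2024.

[9] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47:241–269, 2018.

[10] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45:1835–1869, 2016.

[11] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *Proceedings of FOCS*, 2017.

[12] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

[13] L. Gouveia and P. Pesneau. On extended formulations for the precedence constrained asymmetric traveling salesman problem. *Networks*, 48:77–89, 2006.

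[14] L. Gouveia, P. Pesneau, M. Ruthmair, and D. Santos. Combining and projecting flow models for the (precedence constrained) asymmetric traveling salesman problem. *Networks*, 71:451–465, 2018.

[15] L. Gouveia and J. M. Pires. The asymmetric travelling salesman problem: on generalizations of disaggregated Miller–Tucker–Zemlin constraints. *Discrete Applied Mathematics*, 112:129–145, 2001.

[16] M. H. Hasan and P. Van Hentenryck. Commuting with autonomous vehicles: a branch and cut algorithm with redundant modeling. arXiv:2101.01072, 2021.

[17] P. Hrubeš. On the nonnegative rank of distance matrices. *Information Processing Letters*, 112:457–461, 2012.

[18] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proceedings of STOC*, 2017.

[19] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015.

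[20] A. N. Letchford and J.-J. Salazar-González. Stronger multi-commodity flow formulations of the (capacitated) sequential ordering problem. *European Journal of Operational Research*, 251:74–84, 2016.

[21] H. Nagamochi, K. Nishimura, and T. Ibaraki. Computing all small cuts in an undirected network. *SIAM Journal on Discrete Mathematics*, 10:469–481, 1997.

[22] R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 19:403–435, 1999.

[23] T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), 2017.

[24] S. C. Sarin, H. D. Sherali, and A. Bhootra. New tighter polynomial length formulations for the asymmetric traveling salesman problem with and without precedence constraints. *Operations Research Letters*, 33:62–70, 2005.

[25] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[26] R. Wong. Integer programming formulations of the travelling salesman problem. In *Proceedings of the IEEE International Conference of Circuits and Computers*, pages 149–152, 1980.

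[27] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
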